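# THE COMPOSITE T² TEST WHEN THE GROUPING OF VARIABLES IS NOT IDENTIFIABLE

Claude

*Autonomous unpublished manuscript*

**Abstract:** The composite $T^2$ test of Feng, Zou, Wang and Zhu (2017) splits $p$ variables into blocks of size $K$ by a greedy search on the sample correlations. Its asymptotic normality was established under a gap condition that makes the search consistent. For normal data and $K=2$, that condition fails as $p\to\infty$ whenever the correlations stay away from $\pm1$. We prove that, for normal data and $K=2$, the unchanged test has the correct asymptotic level with no gap condition, provided that $\log p=o(n)$ and the eigenvalues of the correlation matrix are bounded away from zero and infinity. This follows from a limit theorem for normal data that allows $K\log p=o(n)$ and replaces consistency of the grouping by stability under the deletion of two observations, at no particular rate. No finite number of moment conditions can replace normality: we construct bounded data, matching any prescribed number of normal moments, for which the size tends to $1/2$. Under the usual factor model and the same eigenvalue and dimension conditions, choosing the blocks from a pilot sample gives a valid test for every fixed $K$.

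*Key words and phrases:* Algorithmic stability, Asymptotic normality, Composite $T^2$ test, Greedy matching, High-dimensional data.

## 1. Introduction

Let $X_1,\dots,X_n$ be a random sample of $p$-vectors with mean $\mu$ and positive definite covariance matrix $\Sigma$. We wish to test
$$H_0:\mu=0\quad\text{versus}\quad H_1:\mu\ne0\tag{1.1}$$
when $p$ may be much larger than $n$, so that Hotelling's statistic is undefined. Bai and Saranadasa (1996) and Chen and Qin (2010) weight the observations by the identity matrix, and Park and Ayyala (2013) by a diagonal matrix. Feng et al. (2017) retain part of the correlation. Their composite $T^2$ (CT) test groups the variables greedily into blocks of size $K$ and inverts the sample covariance matrix block by block. They prove asymptotic normality by showing first that the population grouping is recovered exactly, under a gap condition called (C1).

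Related limit theorems also need a structure that is known or recoverable. The pairwise Hotelling test of Hu, Tong and Genton (2024) requires the population rank correlations to be separated from a screening threshold. Li, Qiu and Li (2017) use a given ordering of the variables, and Shin et al. (2026) use prespecified blocks of fixed size. Exact recovery is a severe demand for the CT test. In an autoregressive sequence, for example, a variable is equally correlated with its two neighbors, and the choice between them remains random at every sample size.

We study the test without exact recovery and obtain three main results.

1. For normal data, the gap condition can be replaced by stability of the grouping under the deletion of two observations. The grouping may be any function of the sample covariance matrix, and $K$ may grow as long as $K\log p=o(n)$ (Theorem 1).
2. For normal data and $K=2$, the greedy grouping is stable for every well-conditioned correlation matrix when $\log p=o(n)$. In this setting (C1) can be deleted (Proposition 1 and Corollary 1).
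3. For non-normal data, (C1) cannot simply be deleted, however many normal moments are matched (Theorem 2). For fixed $K$, a pilot sample removes the difficulty (Theorem 3).

Stability is a familiar hypothesis in limit theorems for cross-validation, where the usual sufficient condition is a mean-square rate $o(1/n)$ (Austern and Zhou, 2020; Bayle et al., 2020). Here normality makes $o(1)$ sufficient. Stability of the greedy step is not automatic, since one reversed comparison can change an entire stable matching (Floréen et al., 2008). Ahlberg, Deijfen and Sfragara (2024) prove a stability result for independent, identically distributed weights on complete graphs. Our weights are dependent and have arbitrary means.

Section 2 treats normal data and Section 3 treats non-normal data. The proofs are collected in the Appendix.

## 2. One Sample Problem

### 2.1. The test statistic

Write $R=(r_{ab})$ for the correlation matrix and $D$ for the diagonal part of $\Sigma$. The symbol $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_{op}$ is the operator norm. For a partition $\mathcal O$ of $\{1,\dots,p\}$, the matrix $B_{\mathcal O}$ keeps the entries of $B$ within blocks and is zero elsewhere.

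A *grouping rule* is a measurable map from sample covariance matrices to partitions whose blocks have at most $K$ elements. The main example is the following, for which we take $p$ to be a multiple of $K$.

**Algorithm 1** (Feng et al., 2017)

- Step 1. Given a correlation matrix, assign to each $K$-set $A$ the score $\lambda(A)=\sum_{a,b\in A}|r_{ab}|$.
- Step 2. Among the $K$-sets of unassigned variables, make one of highest score a block, breaking ties lexicographically. Repeat until no variable is left.

For a set $I$ of observations, let $\hat\Sigma^{(I)}$ be the sample covariance matrix of the remaining observations. Let $\mathcal O_I$ be the partition selected from it, and put $M_I=(\hat\Sigma^{(I)}_{\mathcal O_I})^{-1}$. The CT statistic and its variance estimator are
$$T_n=\frac1{n(n-1)}\sum_{i\ne j}X_i^TM_{ij}X_j,\tag{2.1}$$
$$\hat\tau_n^2=\frac{(n-4)!}{2\,n!}\sum_{i,j,k,l\ \mathrm{distinct}}(X_i-X_j)^TM_{ijkl}(X_k-X_l)\,(X_i-X_l)^TM_{ijkl}(X_k-X_j).\tag{2.2}$$
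The test rejects when $nT_n>\sqrt2\,z_\alpha\hat\tau_n$, where $z_\alpha$ is the upper $\alpha$ quantile of $N(0,1)$. A negative $\hat\tau_n^2$ is replaced by zero.

**Remark 1.** Condition (C1) requires each population block to beat every available competitor by $\omega$ times the sum of the asymptotic standard deviations of their $\sqrt n$-scaled sample scores, for a constant $\omega>0$. Take normal data and $K=2$, and let $r_k$ be the correlation within the $k$th selected pair. Comparing consecutive pairs gives $|r_k|-|r_{k+1}|\ge\omega(1-r_k^2)$, and hence
$$\sum_{k<p/2}(1-r_k^2)\le1/\omega .$$
Thus (C1) is incompatible with $p\to\infty$ if the correlations are bounded away from $\pm1$.

### 2.2. Theoretical results

Throughout this section $X_i\sim N_p(\mu,\Sigma)$, and all limits in the paper are taken as $n,p\to\infty$. Define
$$\Lambda(\mathcal O)=\Sigma^{1/2}\Sigma_{\mathcal O}^{-1}\Sigma^{1/2},\qquad \Lambda_n=\Lambda(\mathcal O_{12}),\qquad \tau_n^2=E\|\Lambda_n\|^2,\qquad \nu=\Sigma^{-1/2}\mu .$$
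Let $\bar M$ be the average of the $M_{ij}$, and let $\eta_n^2=(K\log p+\log n)/n$. We use the following conditions.

(D1) $E\|\Lambda(\mathcal O_{12})-\Lambda(\mathcal O_{1234})\|^2=o(\tau_n^2)$ and $\tau_n/\|\Lambda_n\|=O_p(1)$.

(D2) $\operatorname{tr}(\Lambda_n^4)/\operatorname{tr}^2(\Lambda_n^2)\to0$ in probability.

(D3) $E\{\|\Lambda_n\nu\|^2+\eta_n^2\|\Lambda_n\|_{op}\,\nu^T\Lambda_n\nu\}=o(\tau_n^2/n)$.

(D4) $K\log p=o(n)$.

Condition (D1) is the stability condition. It refers to no population partition. Condition (D2) is the usual trace condition, and (D3) describes local alternatives.

Suppose that all $K\times K$ principal submatrices of $R$ have smallest eigenvalue at least $c$. In an orthonormal basis that does not depend on $\mathcal O$, we have $\Lambda(\mathcal O)=R^{1/2}R_{\mathcal O}^{-1}R^{1/2}$, so that
$$R/K\le\Lambda(\mathcal O)\le R/c\tag{2.3}$$
in the positive semidefinite order. For fixed $K$ and $c>0$, (D2) and (D3) then follow from

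(D5) $\operatorname{tr}(R^4)=o\{\operatorname{tr}^2(R^2)\}$ and $n\|R\|_{op}\,\mu^TD^{-1}\mu=o\{\operatorname{tr}(R^2)\}$.

To verify (D1) we use one more condition.

(D6) For constants $c,C>0$, $\lambda_{\min}(R)\ge c$ and $\max_a\sum_br_{ab}^2\le C\operatorname{tr}(R^2)/p$. For every $\varepsilon>0$, $\max_a\#\{b:|r_{ab}|\ge\varepsilon\}=O(1)$.

If the eigenvalues of $R$ are bounded away from zero and infinity, then (D6) holds and (D5) reduces to $\mu^TD^{-1}\mu=o(p/n)$.

**Proposition 1.** *Under (D4), Algorithm 1 satisfies (D1) in each of the following cases.*

*(a) $K=2$ and (D6) holds.*

*(b) $K$ is arbitrary, and the blocks $A_1,A_2,\dots$ selected from $R$ have the following property. Every $K$-set $A\ne A_k$ that meets $A_k$ and avoids $A_1,\dots,A_{k-1}$ has population score at most $\lambda(A_k)-\gamma_n$, where $K^2\{\log(np)/n\}^{1/2}=o(\gamma_n)$.*

Part (a) permits arbitrary ties and near-ties. Part (b) needs a gap only between overlapping sets, and so escapes the obstruction in Remark 1.

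**Theorem 1.** *For normal data and any grouping rule, (D1), (D3) and (D4) imply*
$$n(T_n-\mu^T\bar M\mu)=n(\bar X-\mu)^T\Sigma_{\mathcal O_{12}}^{-1}(\bar X-\mu)-p+o_p(\tau_n).\tag{2.4}$$
*If (D2) also holds, then*
$$\frac{T_n-\mu^T\bar M\mu}{\sqrt{2n^{-2}\operatorname{tr}(\Lambda_n^2)}}\xrightarrow{\mathcal L}N(0,1).$$

Thus $T_n$ behaves like the block statistic with known covariance matrix, evaluated on the random partition. Given that partition, the leading term of (2.4) is a centered weighted sum of independent $\chi_1^2$ variables, whether or not (D2) holds.

**Remark 2.** For normal data and fixed $K$, Theorem 1 of Feng et al. (2017) is a special case. Under their conditions, their Proposition 1 reduces $T_n$ to the statistic for a constant rule $\mathcal O^K$. For that rule (D1) is trivial and (D2) is their (C2). The first half of their (C3) controls the first term in (D3). The second half gives $\eta_n\nu^T\Lambda_n\nu=o(\tau_n/n)$. This controls the other term and, by (4.9) below, allows $\bar M$ to be replaced by $\Sigma_{\mathcal O^K}^{-1}$ in the centering.

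The variance estimator also needs no change.

**Proposition 2.** *For normal data and any grouping rule, (D1) and (D4) imply $\hat\tau_n^2/\operatorname{tr}(\Lambda_n^2)\to1$ in probability.*

Combining Proposition 1(a), Theorem 1 and Proposition 2 gives a result with no assumption on the selected partition.

**Corollary 1.** *Let the data be normal and use Algorithm 1 with $K=2$. If (D5) and (D6) hold and $\log p=o(n)$, then*
$$\frac{n(T_n-\mu^T\bar M\mu)}{\sqrt2\,\hat\tau_n}\xrightarrow{\mathcal L}N(0,1).\tag{2.5}$$
*In particular, this test has asymptotic level $\alpha$ whenever $\log p=o(n)$ and the eigenvalues of $R$ are bounded away from zero and infinity.*

This covers covariance models (I)–(V) in the simulations of Feng et al. (2017), none of which satisfies (C1).

The normal limit in Theorem 1 is obtained conditionally on the residuals $X_i-\bar X$, which determine $\bar M$ and $\Lambda_n$. Under (D1)–(D4), the power is therefore
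$$\beta_{CT}(\mu)=E\,\Phi\left(-z_\alpha+\frac{n\,\mu^T\bar M\mu}{\sqrt{2\operatorname{tr}(\Lambda_n^2)}}\right)+o(1).$$

**Remark 3.** For $K\ge3$ with arbitrary ties we have not verified (D1). The proof of Proposition 1(a) uses the fact that two matchings differ along paths and cycles, which is special to pairs.

## 3. Non-normal Data

Feng et al. (2017) work in the factor model
$$X_i=\mu+\Gamma z_i,\qquad\Gamma\Gamma^T=\Sigma .\tag{3.1}$$
Here the $z_i$ are independent and identically distributed. Their coordinates have mean zero, variance one, and common finite fourth and eighth moments not depending on $n$. Mixed moments of total order at most eight factorize. Corollary 1 does not extend to this model.

**Theorem 2.** *For every integer $k\ge2$ there are a finitely supported distribution with the same first $k$ moments as $N(0,1)$, and a nonsingular $4\times4$ matrix $\Gamma_0$, with the following property. In (3.1), let the coordinates of $z_i$ be independent with this distribution, let $\Gamma=\operatorname{diag}(\Gamma_0,\dots,\Gamma_0)$, and let $\mu=0$. If $p/\sqrt n\to\infty$ and $\log p=o(n)$, then the rejection probability of the CT test with Algorithm 1 and $K=2$ tends to $1/2$, for every $\alpha\in(0,1)$.*

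The example satisfies every assumption of Corollary 1 except normality. When two sample correlations nearly coincide, the choice between them reveals which observations were left out. Such events are rare, but they dominate the variance.

A simple remedy is to select the partition once, by sample splitting (Cox, 1975).

**Theorem 3.** *Assume (3.1), (D5) and $\log p=o(n)$. Let $K$ be fixed, and let the smallest eigenvalues of the $K\times K$ principal submatrices of $R$ be bounded away from zero. Replace every $\mathcal O_I$ by one partition $\mathcal O$, with blocks of size at most $K$, that is independent of $X_1,\dots,X_n$. Then (2.5) holds.*

For example, $\mathcal O$ may come from Algorithm 1 applied to $o(n)$ observations set aside in advance. The leading term is the one that Feng et al. (2017) treat after reducing to the population partition. What we add is a remainder bound that is uniform over partitions.

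## 4. Appendix

The letter $C$ denotes constants that do not depend on $n$ or $p$. If $B\ge0$ and $-B\le A\le B$, then $A=B^{1/2}EB^{1/2}$ with $\|E\|_{op}\le1$. Hence
$$\|A\|\le\|B\|,\qquad\|A\nu\|^2\le\|B\|_{op}\,\nu^TB\nu .\tag{4.1}$$
We also use the standard fact that, for normal data and $\log p=o(n)$, all sample correlations are within $C\{\log(np)/n\}^{1/2}$ of their population values with probability at least $1-(np)^{-2}$.

### 4.1. Proof of Proposition 1

*Proof of (a).* We may take $\mu=0$ and $\Sigma=R$. Write $\mathcal O=\mathcal O_{12}$ and $\mathcal O'=\mathcal O_{1234}$. By (2.3), it suffices to show that $E\|\Lambda(\mathcal O)-\Lambda(\mathcal O')\|^2=o(\|R\|^2)$. For a pair $e$ of variables, let $W_e$ and $W'_e$ be its absolute sample correlations in the two corresponding samples. Within each sample these weights are almost surely distinct.

*Step 1: Reduction to bounded degree.* Fix $\varepsilon>0$. Let $\mathcal G$ be the graph whose edges are the pairs with $|r_e|\ge\varepsilon$. By (D6), its degrees are at most a constant $d$. Let $\mathcal M$ and $\mathcal M'$ be the greedy matchings of $\mathcal G$ for $W$ and $W'$. An edge belongs to a greedy matching exactly when no adjacent heavier edge does. Let $\mathcal H$ be the symmetric difference of the two matchings, and let $V$ be the set of vertices it covers.

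With probability tending to one, all sample correlations in both samples are within less than $\varepsilon$ of their population values. On this event every pair of weight above $2\varepsilon$ lies in $\mathcal G$, so Algorithm 1 and the greedy matching of $\mathcal G$ agree on such pairs. A pair in exactly one of $\mathcal O,\mathcal O'$ therefore either has $|r_e|\le3\varepsilon$ or lies in $\mathcal H$. Consequently
$$\pm(R_{\mathcal O}^{-1}-R_{\mathcal O'}^{-1})\le C(\varepsilon I+P_V),$$
where $P_V$ is the coordinate projection onto $V$. By (4.1) and (D6),
$$\|\Lambda(\mathcal O)-\Lambda(\mathcal O')\|^2\le C\Big(\varepsilon^2\|R\|^2+\sum_{a,b\in V}r_{ab}^2\Big)\le C(\varepsilon^2+|V|/p)\|R\|^2,$$
with $C$ independent of $\varepsilon$. Off the event, the left side is at most $C\|R\|^2$. It remains to prove, for fixed $\varepsilon$, that
$$E|V|=o(p).\tag{4.2}$$
From now on constants may depend on $\varepsilon$.

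*Step 2: Inversions are rare.* Consider adjacent edges $e=\{v,x\}$ and $f=\{v,y\}$, and condition on the centered data columns $v$ and $y$. The component $t$ of column $x$ along column $v$ is normal with variance at least $c$. It is independent of the length $\ell$ of the orthogonal component. Given also $\ell$, the sample correlation $t/(t^2+\ell^2)^{1/2}$ has density at most $C\ell(1-u^2)^{-3/2}$ at $u$. Now $E\ell\le\sqrt n$, and $W_e\le1-c/2$ except with exponentially small probability. Thus, for some $c'>0$ and all $s>0$,
$$P(|W_e-W_f|\le s)\le C\sqrt n\,s+Ce^{-c'n}.\tag{4.3}$$
The same bound holds for $W'$.

Call $\{e,f\}$ an *inversion* if $W$ and $W'$ order these adjacent edges differently. Let $\zeta$ be the sum of squares of coordinates $v,x,y$ of $X_3$ and $X_4$. Except with exponentially small probability, the means and covariances of these coordinates in the smaller sample are close to their population values. In that case
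$$|W_e-W_e'|+|W_f-W_f'|\le C(1+\zeta)/n .$$
Since $\zeta$ is independent of $W'$, (4.3) shows that an inversion has probability $O(n^{-1/2})$. The expected number of inversions is at most $Cp/\sqrt n$.

*Step 3: Exceptional vertices are rare.* The components of $\mathcal H$ are paths and cycles. Call an edge of $\mathcal H$ a *peak* if it is $W$-heavier than all its neighbors in $\mathcal H$, and a *valley* if it has two $W$-heavier neighbors in $\mathcal H$.

Each edge of $\mathcal H$ was rejected by one of the matchings, so it has a neighbor in $\mathcal H$ that is heavier for $W$ or for $W'$. Every peak is therefore the $W$-heavier member of an inversion. Hence there are no more peaks than inversions. There are also no more valleys than peaks.

Let $t_v$ and $t_v'$ be the $W$-weights of the edges that cover $v$ in $\mathcal M$ and $\mathcal M'$, with value zero if there is no such edge. The sum $\sum_v|t_v-t_v'|$ is the total variation of $W$ along the components of $\mathcal H$, with zeros appended at the ends of paths. Since $0\le W\le1$, it is at most twice the number of peaks.

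For $b>0$, call $v$ *exceptional* if $|t_v-t'_v|\ge b/\sqrt n$ or $v$ is an endpoint of a valley. Let $\mathcal E_v$ be the event that $v$ or one of its neighbors in $\mathcal G$ is exceptional. The preceding counts give
$$p^{-1}\sum_vP(\mathcal E_v)\le C(b^{-1}+n^{-1/2}).\tag{4.4}$$

*Step 4: A local perturbation.* We compare the event $\{v\in V\}$ with $\mathcal E_v$ by a change of measure of bounded cost, in the spirit of finite-energy arguments in percolation (Burton and Keane, 1989).

Fix $a>0$, a vertex $v$ with neighbor set $N$, and a set $J$ of edges at $v$. Put $r=(r_{vx})_{x\in N}$ and let $R_N$ be the principal submatrix on $N$. Define $\beta$ by
$$(R_N-rr^T)\beta=-a\big(\operatorname{sign}(r_{vx})\,1\{\{v,x\}\in J\}\big)_{x\in N}.$$
The Schur complement on the left has smallest eigenvalue at least $c$, so $\|\beta\|\le Ca$. Let $\mathbf X^J$ be the data obtained by replacing each $X_{iv}$ with $X_{iv}+n^{-1/2}\beta^TX_{iN}$.

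The conditional variance $\sigma^2$ of $X_{iv}$ given the other coordinates is at least $c$. The likelihood ratio of the perturbed sample to the original one has second moment
$$\{1-2\beta^TR_N\beta/(n\sigma^2)\}^{-(n-2)/2},$$
which is bounded for large $n$. By the Cauchy–Schwarz inequality,
$$P(\mathbf X^J\in\mathcal E_v)\le C_aP(\mathcal E_v)^{1/2},\tag{4.5}$$
where $C_a$ does not depend on $b$.

The derivative at $s=0$ of $\operatorname{corr}(X_{iv}+s\beta^TX_{iN},X_{ix})$ is entry $x$ of $(R_N-rr^T)\beta$. By Taylor expansion, in both samples the perturbation lowers each weight in $J$ by $\{a+o_p(1)\}/\sqrt n$ and moves the other weights at $v$ by $o_p(n^{-1/2})$. These statements are uniform in $v$. Weights of edges not at $v$ do not change.

Let $\mathcal A_v$ be the event that all of the following hold.

1. Every edge $e$ meeting $N\cup\{v\}$ has $|W_e-|r_e||\le a/(5\sqrt n)$.
2. No two edges at $v$ form an inversion.
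3. For every $J$, the change in each weight $W_e$ at $v$ is within $a/(10\sqrt n)$ of $-a1\{e\in J\}/\sqrt n$.
4. For every $J$ and in each sample, the perturbation preserves the order of any two adjacent edges whose heavier member is not in $J$.

Chebyshev's inequality handles item 1, and Step 2 handles item 2. The Taylor expansion and (4.3) handle items 3 and 4, which concern boundedly many pairs. Thus $P(\mathcal A_v^c)\le C/a^2+o(1)$ uniformly in $v$, with $C$ independent of $a$.

*Step 5: Creating an exceptional vertex.* Call $v$ *intermediate* if there are distinct edges $f=\{v,x\}$ and $g=\{x,y\}$ with
$$\sqrt n\,(|r_f|-|r_g|)\in(a/2,\ b+2a).\tag{4.6}$$
This property is nonrandom. We claim the following for large $n$: if $v$ is not intermediate, $v\in V$ and $\mathcal A_v$ occurs, then $\mathbf X^J\in\mathcal E_v$ for some $J$.

Let $e$ be the heaviest edge of $\mathcal H$ at $v$, and let $J$ consist of all edges at $v$ lighter than $e$. By item 2, these definitions agree in the two samples. Call the matching that contains $e$ the first matching, and the other one the second. No edge at $v$ heavier than $e$ lies in either matching.

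In each sample, the edges at least as heavy as $e$ lie outside $J$. By item 4, each of them has the same heavier neighbors before and after the perturbation. By induction down the order, their membership in the greedy matching is unchanged. After the perturbation, therefore, $e$ still lies in the first matching. In the second, $v$ is either uncovered or covered by some $f=\{v,x\}\in J$.

In the rest of this step, weights and matchings refer to the perturbed data. By items 1 and 3, all weights involved exceed $\varepsilon/2\ge b/\sqrt n$. If $v$ is uncovered in the second matching, it is exceptional. Otherwise $f\in\mathcal H$, and $f$ is lighter than $e$. If $x$ is uncovered in the first matching, then $x$ is exceptional.

It remains to consider the case where the first matching covers $x$ by an edge $g$. Then $g\in\mathcal H$ and $v\notin g$. If $W_g>W_f$, then $f$ is a valley. If $W_f-W_g\ge b/\sqrt n$, then $x$ is exceptional. Otherwise $0<\sqrt n(W_f-W_g)<b$. By items 1 and 3, this last quantity is within $a/2$ of $\sqrt n(|r_f|-|r_g|)-a$. This gives (4.6), which was excluded. The claim follows.

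*Step 6: Choice of scales.* There are at most $2^d$ sets $J$. Let $\pi(a,b)$ be the proportion of intermediate vertices. Step 5, (4.4), (4.5) and Jensen's inequality give, for fixed $a$ and $b$,
$$E|V|/p\le\pi(a,b)+C/a^2+C_ab^{-1/2}+o(1).$$
Fix an integer $k$ and put $a_1=k$. For $j=1,\dots,k$, choose $b_j$ with $C_{a_j}b_j^{-1/2}\le1/k$, and put $a_{j+1}=2(b_j+2a_j)$. The $k$ resulting intervals in (4.6) are disjoint. Each vertex has at most $d^2$ pairs $(f,g)$, so for each $n$ some $j$ has $\pi(a_j,b_j)\le d^2/k$. Hence $\limsup E|V|/p\le C/k$. Letting $k\to\infty$ proves (4.2).

*Proof of (b).* With probability at least $1-2(np)^{-2}$, all scores in both samples are within $\gamma_n/3$ of their population values. On this event, suppose that the algorithm selects a set other than $A_1,A_2,\dots$, and let $A$ be the first such set. Let $k$ be the least index with $A\cap A_k\ne\emptyset$. Then $A_k$ is still available and has a higher sample score than $A$, a contradiction. Both samples therefore give the population partition.

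For every partition, $\operatorname{tr}\Lambda(\mathcal O)=p$, so $p\le\|\Lambda(\mathcal O)\|^2\le p^2$. The complementary event thus contributes $o(1)$ to the expectations in (D1), and (D1) follows. □

### 4.2. Proof of Theorem 1

Put $Z_i=\Sigma^{-1/2}(X_i-\mu)$. Let $S_I$ be the centered sum-of-squares matrix of $\{Z_k:k\notin I\}$. Write "ave" for the average over $i\ne j$. The following lemma requires no smoothness of the weights.

**Lemma 1.** *Let $n\ge6$. Let $F_{ij}=F(S_{ij})$ and $F_{ijkl}=F'(S_{ijkl})$ be square-integrable symmetric random matrices, where $F$ and $F'$ are measurable. Put*
$$t^2=E\|F_{12}\|^2,\qquad \delta=E\|F_{12}-F_{1234}\|^2,\qquad \bar F=\operatorname{ave}F_{ij},$$
$$U=\operatorname{ave}Z_i^TF_{ij}Z_j,\qquad Q=\bar Z^T\bar F\bar Z-n^{-1}\operatorname{tr}\bar F,\qquad L=\operatorname{ave}\nu^TF_{ij}Z_j .$$
*Then $E\|F_{12}-\bar F\|^2\le2\delta$, and*
$$n^2E(U-Q)^2\le\frac{2t^2}{n-1}+43\delta,\qquad EL^2\le\frac{3E\|F_{12}\nu\|^2}{n-1}.$$

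*Proof.* Any two pairs of indices lie in a common 4-set, so $E\|F_{12}-F_{kl}\|^2\le4\delta$. By exchangeability,
$$t^2-E\|\bar F\|^2=E\|F_{12}-\bar F\|^2=\tfrac12\operatorname{ave}E\|F_{12}-F_{ij}\|^2\le2\delta .$$

We use two standard facts about the Hermite expansion $G=\sum_kG_k$ of a function of a standard normal vector (Nourdin and Peccati, 2012). First,
$$E\|\nabla G_k\|^2=kE\|G_k\|^2,\qquad E\|\nabla^2G_k\|^2=k(k-1)E\|G_k\|^2 .$$
Second, if $y,y'$ are jointly normal and standard, with cross-covariance $\rho I$, then
$$E\langle G(y),H(y')\rangle=\sum_k\rho^kE\langle G_k(y),H_k(y)\rangle .$$
The calculations below are made for truncated expansions and extend by $L^2$ convergence. Truncation preserves the symmetries that we use. Put $h_{ij}=Z_i^TF_{ij}Z_j$, so that $Eh_{12}^2=t^2$.

*Overlapping pairs.* Condition on the residuals of $Z_4,\dots,Z_n$ about their own mean. They are independent of $w=(n-3)^{-1/2}\sum_{k\ge4}Z_k$. Put $\rho=1/(n-2)$ and $y_j=\sqrt{1-\rho}\,Z_j-\sqrt\rho\,w$. Then $F_{12}=G(y_3)$ and $F_{13}=G(y_2)$, where $G(y)=F(S_{123}+yy^T)$ is even. Integrating out $Z_1$, and integrating by parts in $Z_2$ and $Z_3$, gives
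$$Eh_{12}h_{13}=(1-\rho)\sum_{a,b,c}E\{\partial_bG_{ca}(y_3)\,\partial_aG_{cb}(y_2)\}.$$
The absolute value of this is at most
$$\sum_{k=2,4,\dots}k\rho^{k-1}E\|G_k\|^2\le2\rho\,E\|G-G_0\|^2 .$$
The conditioning determines $F_{1234}$, so the conditional variance on the right has mean at most $\delta$. Unconditionally,
$$|Eh_{12}h_{13}|\le2\delta/(n-2).\tag{4.7}$$
The same calculation with the row vector $\nu^TG$ gives
$$|E(\nu^TF_{12}Z_2)(\nu^TF_{13}Z_3)|\le2E\|F_{12}\nu\|^2/(n-2).$$
For fixed $i$, the average of $\nu^TF_{ij}Z_j$ over $j$ therefore has second moment at most $3E\|F_{12}\nu\|^2/(n-1)$. Jensen's inequality gives the bound on $EL^2$.

*Disjoint pairs.* Now condition on the residuals of $Z_5,\dots,Z_n$ about their own mean. Put $w=(n-4)^{-1/2}\sum_{k\ge5}Z_k$ and $\rho=2/(n-2)\le1/2$. Define
$$s=(Z_1+Z_2)/\sqrt2,\qquad u=(Z_1-Z_2)/\sqrt2,\qquad y=\sqrt{1-\rho}\,s-\sqrt\rho\,w,$$
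and define $s',u',y'$ likewise from $Z_3,Z_4$. Then $F_{34}=G(y,u)$ and $F_{12}=G(y',u')$, where
$$G(y,u)=F(S_{1234}+yy^T+uu^T)$$
is even and is symmetric in its two arguments. Also $2h_{12}=\sum_{a,b}(s_as_b-u_au_b)G_{ab}(y',u')$, and similarly for $h_{34}$. Integration by parts in $s,u,s',u'$ gives
$$4Eh_{12}h_{34}=\sum_{a,b,c,e}E\{H_{ab,ce}(y)H_{ce,ab}(y')\},$$
where
$$H_{ab,ce}(y)=E_u\big[\{(1-\rho)\partial_{y_a}\partial_{y_b}-\partial_{u_a}\partial_{u_b}\}G_{ce}(y,u)\big].$$
Only even degrees occur in $H$, and $E\|H_k\|^2\le2(k+2)(k+1)E\|G_{k+2}\|^2$. The symmetry of $G$ produces a cancellation in degree zero, namely $H_0=-\rho\,E\nabla_y^2G_2$. Thus $\|H_0\|^2\le2\rho^2E\|G_2\|^2$, and
$$4|Eh_{12}h_{34}|\le\sum_{k=0,2,\dots}\rho^kE\|H_k\|^2\le24\rho^2E\|G-G_0\|^2 .$$
Unconditionally,
$$|Eh_{12}h_{34}|\le24\delta/(n-2)^2 .\tag{4.8}$$

*Conclusion.* By (4.7) and (4.8),
$$n(n-1)EU^2=2t^2+4(n-2)Eh_{12}h_{13}+(n-2)(n-3)Eh_{12}h_{34}\le2t^2+32\delta .$$
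The residuals $Z_i-\bar Z$ determine every $F_{ij}$ and are independent of $\bar Z$. Given them, $U-Q$ is affine in $\bar Z$, whereas $Q$ is a centered quadratic form. The two are therefore orthogonal, and
$$n^2E(U-Q)^2=n^2EU^2-2E\|\bar F\|^2\le\frac n{n-1}(2t^2+32\delta)-2t^2+4\delta .$$
This gives the stated bound for $n\ge6$. □

*Proof of Theorem 1.* For $k\le m$, the singular values of an $m\times k$ standard normal matrix lie within $\sqrt k+x$ of $\sqrt m$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001). Take a union bound over the at most $p^K$ possible blocks and over all $I$ of size two or four. With probability tending to one,
$$(1-C\eta_n)\Lambda(\mathcal O_I)\le\Sigma^{1/2}M_I\Sigma^{1/2}\le(1+C\eta_n)\Lambda(\mathcal O_I)\tag{4.9}$$
for all these $I$.

Let $F_I=\Sigma^{1/2}M_I\Sigma^{1/2}$ if (4.9) holds for that $I$, and let $F_I=\Lambda(\mathcal O_I)$ otherwise. Then $F_I$ is a function of $S_I$, and $\|F_I-\Lambda(\mathcal O_I)\|\le C\eta_n\|\Lambda(\mathcal O_I)\|$ by (4.1). Conditions (D1), (D3) and (D4), together with (4.1), give
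$$t^2=O(\tau_n^2),\quad\delta=o(\tau_n^2),\quad E\|\bar F-\Lambda_n\|^2=o(\tau_n^2),\quad E\|F_{12}\nu\|^2=o(\tau_n^2/n).\tag{4.10}$$
Only the last bound uses (D3).

With probability tending to one, $T_n-\mu^T\bar M\mu=U+2L$. By Lemma 1, $n(U+2L)=nQ+o_p(\tau_n)$. Since $\bar Z$ is independent of $(\bar F,\Lambda_n)$ and $\operatorname{tr}\Lambda_n=p$,
$$E\{nQ-(n\bar Z^T\Lambda_n\bar Z-p)\}^2=2E\|\bar F-\Lambda_n\|^2=o(\tau_n^2).$$
This proves (2.4).

Given the residuals, the leading term of (2.4) is distributed as $\sum_k\lambda_k(\chi^2_{1,k}-1)$, where the $\lambda_k$ are the eigenvalues of $\Lambda_n$. Condition (D2) is Lyapunov's condition for this sum. By (D1), the remainder is $o_p(\|\Lambda_n\|)$, and the normal limit follows. □

### 4.3. Proof of Proposition 2

*Proof.* For an ordered quadruple $I=(i,j,k,l)$ and a symmetric matrix $B$, put
$$\kappa_I(B)=\tfrac12(Z_i-Z_j)^TB(Z_k-Z_l)\,(Z_i-Z_l)^TB(Z_k-Z_j).$$
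For nonrandom $B$ and $B'$,
$$E\kappa_I(B)=\|B\|^2,\qquad E\kappa_I^2(B)\le C\|B\|^4,$$
$$E|\kappa_I(B)-\kappa_I(B')|\le C\|B-B'\|(\|B\|+\|B'\|).$$
With probability tending to one, $\hat\tau_n^2$ equals the average $\tilde\tau_n^2$ of $\kappa_I(F_I)$ over all $I$.

Fix $g$ and split $\{1,\dots,4g\}$ into quadruples $I_1,\dots,I_g$. The matrix $B=E(F_{I_s}\mid Z_k,k>4g)$ does not depend on $s$. Since $F_{56}$ does not involve $Z_5$, the Efron–Stein inequality gives
$$E\|F_{I_s}-B\|^2\le4g\,E\|F_{1234}-F_{56}\|^2\le36g\delta=o(\tau_n^2).$$
Hence also $E\|B-\bar F\|^2=o(\tau_n^2)$.

The pair $(F_{I_s},B)$ is independent of the observations in $I_s$. Given $B$, the variables $\kappa_{I_s}(B)$ are independent. Therefore
$$E\Big|g^{-1}\sum_{s=1}^g\kappa_{I_s}(F_{I_s})-\|\bar F\|^2\Big|\le Cg^{-1/2}\tau_n^2+o(\tau_n^2).$$
Average over all permutations of the sample, as in Hoeffding (1963). This leaves $\bar F$ unchanged and gives the same bound for $E|\tilde\tau_n^2-\|\bar F\|^2|$. Since $g$ is arbitrary, the first three bounds in (4.10) and (D1) complete the proof. □

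### 4.4. Proof of Theorem 2

*Proof.* Define $x=\Gamma_0z$ by
$$x_1=z_1,\quad x_2=\frac{4z_1+3z_2}5,\quad x_3=\frac{4z_1+3z_3}5,\quad x_4=\frac{3z_1+4z_4}5 .$$
Then $r_{12}=r_{13}=0.8$, $r_{23}=0.64$, $r_{14}=0.6$ and $r_{24}=r_{34}=0.48$.

*Reduction to independent terms.* By Hoeffding's inequality, with probability tending to one, all entries of all $\hat\Sigma^{(I)}$ with $|I|\le4$ are within a small constant $\varepsilon_0$ of those of $\Sigma$. Algorithm 1 then splits each quadruple of variables as $12|34$ if $\Theta=\hat r_{12}-\hat r_{13}\ge0$, and as $13|24$ otherwise.

Let $T^{(g)}$ be the statistic (2.1) computed from the $g$th quadruple alone, with one change. Its $(i,j)$ weight matrix is set to zero if the leave-two-out covariance matrix of that quadruple is not entrywise within $\varepsilon_0$ of its population value. The $T^{(g)}$ are independent, identically distributed and uniformly bounded. They have mean zero, because each weight is independent of the two observations it multiplies. With probability tending to one, $T_n=\sum_gT^{(g)}$.

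*Choice of the distribution.* The influence function of a correlation $r$ between standardized variables is $xy-r(x^2+y^2)/2$. Hence that of $\Theta$ is
$$\xi(z)=\tfrac9{125}\{(3z_1z_2-2z_2^2)-(3z_1z_3-2z_3^2)\}.$$
Start with the $k+1$ Gauss–Hermite nodes, and let $\pm a$ be the extreme ones. Add the point $-3a/4$ and a large point $\ell$.

For large $\ell$, the unique maximizer of $\xi$ over triples from this set is $z^*=(-a,-3a/4,\ell)$. Indeed, the expression in braces has leading term $2\ell^2$ only when $z_3=\ell$ and $z_1,z_2\ne\ell$, and is at most $\ell^2+O(\ell)$ otherwise. The term $-3z_1\ell$ then forces $z_1=-a$, and the remaining quadratic forces $z_2=-3a/4$.

Let $B$ be the population block inverse for $13|24$ minus that for $12|34$, and let $x^*=\Gamma_0(z^*,0)^T$. Then
$$x^{*T}Bx^*=\ell^2\Big(1-\frac{0.36}{1-0.48^2}\Big)+O(\ell),$$
which is positive for large $\ell$. Fix such an $\ell$.

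Add one further point $a+h$ with $h>0$. Let $\xi^*=\xi(z^*)$, and let $\Delta$ be the difference between $\xi^*$ and the largest value of $\xi$ at any other triple. No coordinate of $z^*$ equals $a$, so by continuity a small $h$ gives
$$0<\xi(-a,a,a+h)<\Delta/3,\qquad \xi(-a,a,a)=0.\tag{4.11}$$
Give the added points small positive masses. Then adjust the positive Gauss–Hermite weights by solving a Vandermonde system, so that the moments of orders $0,\dots,k$ remain those of $N(0,1)$. All masses stay positive if the added ones are small enough.

*A lower bound on the variance.* The vector $z$ of one quadruple takes finitely many values, say $q$. The statistic $\Theta$ is a smooth function of their sample frequencies near the true probabilities, where it vanishes. For any fixed $A$, the following hold uniformly over count vectors within $A\sqrt n$ of their mean.

- Changing one observation from $z$ to $z'$ changes $n\Theta$ by $\xi(z')-\xi(z)+o(1)$.
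- Deleting two observations with values $z,z'$ changes $n\Theta$ by $-\xi(z)-\xi(z')+o(1)$.
- Each count vector has probability at least $c_An^{-(q-1)/2}$ for some $c_A>0$, by Stirling's formula.

The number of count vectors within $\sqrt n$ of the mean is of order $n^{(q-1)/2}$, and each has $|n\Theta|\le C\sqrt n$. Start from any of them and move observations between the two triples in (4.11), with a fixed fourth coordinate. Each move changes $n\Theta$ by an amount bounded away from zero and smaller than $\Delta/3$. Within $O(\sqrt n)$ moves in the appropriate direction we reach
$$2\xi^*-2\Delta/3\le n\Theta\le2\xi^*-\Delta/3 .\tag{4.12}$$
Each terminal vector arises from $O(\sqrt n)$ starting vectors. For a suitable $A$, the event that (4.12) holds and the counts are within $A\sqrt n$ of their mean therefore has probability at least $c_1n^{-1/2}$, with $c_1>0$.

On this event, the leave-two-out value of $\Theta$ is negative exactly when both deleted observations have $(z_1,z_2,z_3)=z^*$. Let $\pi_*$ be the probability of that triple. Since the sample mean is $o(1)$,
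$$T^{(1)}=\pi_*^2\,x^{*T}Bx^*+o(1).$$
It follows that $\operatorname{var}(T^{(1)})\ge c_2n^{-1/2}$ for some $c_2>0$.

*Conclusion.* We have $s_n^2=(p/4)\operatorname{var}(T^{(1)})\ge c_2p/(4\sqrt n)\to\infty$. The summands are bounded, so Lindeberg's theorem gives $T_n/s_n\to N(0,1)$ in law.

The $\varepsilon_0$-accuracy of $\hat\Sigma^{(I)}$ is an event independent of the observations in $I$, and it implies $\|M_I\|_{op}\le C$. Restricted to that event, the corresponding summand in (2.2) has $L^1$ norm $O(p)$. Thus $\hat\tau_n/n=O_p(\sqrt p/n)=o_p(s_n)$, and the rejection probability tends to $1/2$. □

### 4.5. Proof of Theorem 3

*Proof.* The assumptions do not involve $\mathcal O$, so it suffices to treat an arbitrary nonrandom sequence of partitions. Put $\Lambda=\Lambda(\mathcal O)$ and $\theta=\|\Lambda\|_{op}\nu^T\Lambda\nu$. By (2.3) and (D5), we have $n\theta=o(\|\Lambda\|^2)$ and $\operatorname{tr}(\Lambda^4)=o(\|\Lambda\|^4)$.

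For a block $A$, write the whitened subvector of $X_i-\mu$ as $P_AZ_i$, so that $P_AP_A^T=I$ and $\Lambda=\sum_AP_A^TP_A$. Let $B_A^I$ be the sample covariance matrix of these vectors for $i\notin I$. Then
$$\Sigma^{1/2}M_I\Sigma^{1/2}=\sum_AP_A^T(B_A^I)^{-1}P_A .$$

Split the remaining observations into disjoint pairs, and let $v_l$ be the differences of the whitened subvectors within pairs, divided by $\sqrt2$. Then $B_A^I\ge n^{-1}\sum_lv_lv_l^T1\{\|v_l\|\le C\}$. For large $C$, each summand has mean at least $3I/4$. By Hoeffding's inequality and a union bound, with probability tending to one, $\lambda_{\min}(B_A^I)\ge1/4$ for all blocks and all $|I|\le4$.

Let $\psi$ be a smooth function that vanishes below $1/8$ and equals $1/x$ above $1/4$. We may therefore work with $F_I=\sum_AP_A^T\psi(B_A^I)P_A$. As a function of symmetric matrices of order at most $K$, $\psi$ has bounded first and second derivatives.

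Resampling one observation changes $B_A^I$ by $O(n^{-1})$ in $L^4$. Its mixed second difference in two observations is $O(n^{-2})$ in $L^2$. Write $\Delta_k=1-E_k$, where $E_k$ integrates out observation $k$. It follows that
$$\psi(B_A^{12})-I,\qquad\Delta_3\psi(B_A^{12}),\qquad\Delta_3\Delta_4\psi(B_A^{12})$$
have mean square norms $O(n^{-1})$, $O(n^{-2})$ and $O(n^{-4})$, uniformly in $A$. The first bound also holds for $B_A^{1234}$.

If symmetric random matrices $Y_A$ satisfy $E\|Y_A\|_{op}^2\le\epsilon$, then
$$E\Big\|\sum_AP_A^TY_AP_A\Big\|^2\le\epsilon\sum_{A,A'}\|P_AP_{A'}^T\|^2=\epsilon\|\Lambda\|^2,\qquad E\Big\|\sum_AP_A^TY_AP_A\nu\Big\|^2\le\epsilon\theta .$$
Put $h_{ij}=Z_i^T(F_{ij}-\Lambda)Z_j$. Then $Eh_{12}^2=O(n^{-1}\|\Lambda\|^2)$. Since $E_ih_{ij}=E_jh_{ij}=0$,
$$|Eh_{12}h_{13}|=|E(\Delta_3h_{12})(\Delta_2h_{13})|\le E\|\Delta_3F_{12}\|^2=O(n^{-2}\|\Lambda\|^2),$$
and likewise $|Eh_{12}h_{34}|\le E\|\Delta_3\Delta_4F_{12}\|^2=O(n^{-4}\|\Lambda\|^2)$. Hence $E(\operatorname{ave}h_{ij})^2=O(n^{-3}\|\Lambda\|^2)$. The same argument, applied for fixed $i$, gives $E(\operatorname{ave}\nu^TF_{ij}Z_j)^2=O(\theta/n)$. Therefore
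$$T_n-\mu^T\bar M\mu=\operatorname{ave}Z_i^T\Lambda Z_j+o_p(\|\Lambda\|/n).$$

Under (3.1) and $\operatorname{tr}(\Lambda^4)=o(\|\Lambda\|^4)$, the leading term divided by $\sqrt2\|\Lambda\|/n$ converges to $N(0,1)$. This is the one-sample limit theorem of Chen and Qin (2010), applied to $\Lambda^{1/2}Z_i$.

Finally, Section 4.3 uses only independence of the observations, the first three bounds in (4.10), and the inequality $E(Z_1^TBZ_2)^4\le C\|B\|^4$. All of these hold here, so $\hat\tau_n^2/\|\Lambda\|^2\to1$ in probability. □

## References

Ahlberg, D., Deijfen, M. and Sfragara, M. (2024). Mean field stable matchings. arXiv:2406.04911.

Austern, M. and Zhou, W. (2020). Asymptotics of cross-validation. arXiv:2001.11111.

Bai, Z. and Saranadasa, H. (1996). Effect of high dimension: by an example of a two sample problem. *Statistica Sinica*, **6**, 311–329.

Bayle, P., Bayle, A., Janson, L. and Mackey, L. (2020). Cross-validation confidence intervals for test error. arXiv:2007.12671.

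Burton, R. M. and Keane, M. (1989). Density and uniqueness in percolation. *Communications in Mathematical Physics*, **121**, 501–505.

Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. *The Annals of Statistics*, **38**, 808–835.

Cox, D. R. (1975). A note on data-splitting for the evaluation of significance levels. *Biometrika*, **62**, 441–444.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. 1, 317–366. North-Holland.

Feng, L., Zou, C., Wang, Z. and Zhu, L. (2017). Composite $T^2$ test for high-dimensional data. *Statistica Sinica*, **27**, 1419–1436.

Floréen, P., Kaski, P., Polishchuk, V. and Suomela, J. (2008). Almost stable matchings in constant time. arXiv:0812.4893.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, **58**, 13–30.

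Hu, Z., Tong, T. and Genton, M. G. (2024). A pairwise Hotelling method for testing high-dimensional mean vectors. *Statistica Sinica*, **34**. arXiv:2003.04636.

Li, J., Qiu, Y. and Li, L. (2017). A neighborhood-assisted Hotelling's $T^2$ test for high-dimensional means. arXiv:1712.01798.

Nourdin, I. and Peccati, G. (2012). *Normal Approximations with Malliavin Calculus*. Cambridge University Press.

Park, J. and Ayyala, D. N. (2013). A test for the mean vector in large dimension and small samples. *Journal of Statistical Planning and Inference*, **143**, 929–943.

Shin, M., Seo, K., Lee, S. H. and Lim, J. (2026). Block-independent likelihood ratio testing for high-dimensional mean vectors with applications to matrix-variate data. arXiv:2605.21848.
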